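# On the Glivenko-Cantelli Problem for Mixed-Integer Linear Recourse: Unbounded First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when empirical means of a mixed-integer linear recourse function converge uniformly over the whole space of first-stage decisions. The right-hand side is random, all other data are fixed and real, and complete recourse and dual feasibility are assumed. For a lower semicontinuous value function, convergence holds under every distribution with finite mean if and only if all of Gomory's group relaxations are lower semicontinuous. This condition is equivalent to an approximate proximity theorem. If it holds and the recourse matrix is algebraic, a finite second moment gives a uniform central limit theorem on the whole space. For transcendental matrices, convergence can hold but be arbitrarily slow.

**Key words:** Stochastic Programming, Empirical Measures, Uniform Convergence, Group Relaxations, Proximity, Diophantine Approximation.

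## 1 Introduction

Two-stage stochastic programs with mixed-integer linear recourse and random right-hand side have the form

$$\min_{x\in X}\Big[c^Tx+\int\Phi(h-Tx)\,P(dh)\Big]. \tag{1.1}$$

Here $P$ is a Borel probability measure on $\mathbb R^m$ with finite first moment, $T$ is a deterministic matrix, and

$$\Phi(t)=\inf\{q^Ty\mid Wy=t,\ y\in Y\},\qquad Y=\{y\in\mathbb R_+^J\mid y_j\in\mathbb Z\text{ for }j\in I\}. \tag{1.2}$$

The finite set $J$ indexes the columns $w_j$ of $W$. It splits into the integer columns $I$ and the continuous columns $C$. The entries of $W$ and $q$ are arbitrary real numbers. Throughout the paper we assume complete recourse and dual feasibility:

$$WY=\mathbb R^m,\qquad D:=\{u\in\mathbb R^m\mid W^Tu\le q\}\ne\emptyset. \tag{1.3}$$

Given an independent sample $h_1,h_2,\dots$ from $P$, put

$$F(x)=\int\Phi(h-x)\,P(dh),\qquad F_n(x)=\frac1n\sum_{i=1}^n\Phi(h_i-x),\qquad R_n=\sup_{x\in\mathbb R^m}|F_n(x)-F(x)|.$$

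Whatever $T$ and $X$ are, $R_n$ bounds the sampling error in the objective of (1.1). We say that $\Phi$ has the *global Glivenko-Cantelli property* if $R_n\to0$ almost surely for every $P$ with finite first moment.

Pflug, Ruszczyński and Schultz [17] proved almost sure uniform convergence for rational $W$ under an envelope condition on the right-hand side. For (1.1), that condition forces $TX$ to be bounded. The classical Glivenko-Cantelli theorem has no such restriction, since it covers all translates of an orthant. We therefore ask which value functions have the global property.

The answer depends on the arithmetic of $W$. We shall exhibit a program with two rows and a single irrational entry, $\sqrt2$, for which $R_n\ge1$ almost surely for every $n$, with $P$ uniform on a segment. In general, each $u\in D$ determines a group $G_u$, generated by the columns of zero reduced cost, and a group relaxation of (1.2). We prove the following.

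1. $\Phi$ is lower semicontinuous and has the global Glivenko-Cantelli property if and only if all group relaxations are lower semicontinuous. An explicit condition on the groups $G_u$ is also equivalent, and so is an approximate proximity theorem (Theorem 3.1). Lower semicontinuity of $\Phi$ is automatic if, for example, all costs are positive.
2. The exact proximity theorem holds if and only if all $G_u$ are closed. For lower semicontinuous $\Phi$ with attained infima, this is equivalent to the Vapnik-Červonenkis property of the translates of the epigraph (Theorem 3.2).
3. For algebraic $W$ and lower semicontinuous $\Phi$ there is a dichotomy. Either the uniform central limit theorem holds for all $P$ with finite second moment, or uniform convergence fails for some compactly supported $P$ (Theorem 4.1). For transcendental $W$, convergence can be arbitrarily slow (Proposition 4.2).

We turn to related work. Besides [17], the closest results are the Hölder estimates of Schultz [20] and the central limit theorem of Eichhorn and Römisch [8], both for rational recourse matrices. The latter assumes a compact first-stage set and bounded support, and allows a random $T$. For deterministic $T$, Theorem 4.1 removes both boundedness assumptions and weakens rationality. The recent rate theory in [15] is applied to o-minimally definable objectives, and value functions with infinitely many jumps are not of this kind.

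Proximity theorems for rational matrices go back to [2, 5]; see also [16]. Group relaxations are due to Gomory [10], and their role for large right-hand sides was exploited in stochastic programming in [18]. Pathologies of irrational integer programs are studied in [6, 13], and finite test sets for generic real matrices in [1]. For entirely rational data, the Vapnik-Červonenkis property can also be derived from quantifier elimination [22]; see [14] for bounds over the integers. That two incommensurable lattices destroy such tameness is known in model theory [12]. Our negative results follow the idea of linking non-uniformity to Boolean independent sequences of sets [11], and they resemble the failure of uniform convergence of empirical characteristic functions on the whole line [9]. To our knowledge, the characterizations above are new.

Section 2 introduces the groups and recalls the necessary facts on empirical processes. The characterizations are proved in Section 3, and rates are treated in Section 4. Section 5 comments on the scope of the results.

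## 2 Prerequisites on value functions, groups and empirical processes

We write $\|\cdot\|$ for the maximum norm and $\langle\cdot\rangle$ for the distance to the nearest integer vector. In Sections 2 and 3 and in Theorem 4.1, constants implied by $O(\cdot)$ depend only on $W$, $q$ and $I$.

Let $\mathcal K$ be the cone generated by the continuous columns. Countably many of its translates cover $\mathbb R^m$, so it has interior points. By Carathéodory's theorem, a vector $w$ in a finitely generated cone is a nonnegative combination of the generators with coefficients bounded by a constant times $\|w\|$. In particular,

$$\Phi(t+w)\le\Phi(t)+O(\|w\|)\qquad\text{for } t\in\mathbb R^m,\ w\in\mathcal K. \tag{2.1}$$

The linear relaxation of (1.2) has the finite Lipschitz value function $\Phi_{LP}(t)=\max_{u\in D}u^Tt$.

**Lemma 2.1.** *The function $\Phi$ is Borel, and $\Phi_{LP}\le\Phi\le\Phi_{LP}+\gamma$ for some constant $\gamma$.*

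**Proof.** Fixing the integer variables shows that $\Phi$ is a countable infimum of polyhedral functions, hence Borel. Let $v\in\operatorname{int}\mathcal K$. By (2.1), applied at $t-v$, the function $\Phi$ is bounded above near any $t$, and therefore on bounded sets. If $\bar y$ solves the relaxation for $t$, then $\Phi(t)\le q^T\lfloor\bar y\rfloor+\Phi(W(\bar y-\lfloor\bar y\rfloor))\le q^T\bar y+O(1)$. □

Consequently, the functions

$$g_x(h)=\Phi(h-x)-\Phi(-x),\qquad x\in\mathbb R^m,$$

satisfy $|g_x|\le H-1$, where $H(h)=\gamma_1\|h\|+\gamma+1$ and $\gamma_1$ is a Lipschitz constant of $\Phi_{LP}$. The difference $F_n(x)-F(x)$ equals the empirical mean of $g_x$ minus its expectation.

For $u\in D$ let $r(u)=q-W^Tu\ge0$ be the vector of reduced costs, and let $J_u=\{j\mid r_j(u)=0\}$ index the *tight* columns. Put

$$\mathcal M_u=\{d\in\mathbb R^J\mid d_j\in\mathbb Z\text{ for }j\in I,\ \ d_j=0\text{ for }j\notin J_u\},\qquad G_u=W\mathcal M_u .$$

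The *group relaxation* $\Phi_u$ is the value function obtained from (1.2) by dropping the constraints $y_j\ge0$ for $j\in J_u$.

Let $U_u$ be the span of the tight continuous columns, and let $V_u\supseteq U_u$ be the largest linear subspace contained in the closure $\overline G_u$. By the structure theorem for closed subgroups of $\mathbb R^m$ ([3], Chapter VII, §1), $V_u$ is open in $\overline G_u$. Only finitely many sets $J_u$ occur, so there is $\rho_0\in(0,1]$ such that

$$g\in\overline G_u,\ \|g\|\le\rho_0\quad\Longrightarrow\quad g\in V_u. \tag{2.2}$$

It follows that $G_u\cap V_u$ is dense in $V_u$. Since $G_u$ is a countable union of cosets of $U_u$, it is closed if and only if $V_u=U_u$.

**Definition 2.2.** The *spanning condition* holds if, for every $u\in D$, the cone $(\mathcal K+U_u)\cap V_u$ spans $V_u$.

Equivalently, each of these cones has interior points relative to $V_u$. The condition holds if all $G_u$ are closed. This is the case when $W$ is rational, and also when the tight columns are linearly independent at every $u\in D$.

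For $\rho\ge0$, let $\Lambda(\rho)\in[1,\infty]$ be the least number with the following property. Whenever $u\in D$, the vector $a\in\mathbb R^J$ is supported on $J_u$, and $Wa\in\overline G_u$, there is $d\in\mathcal M_u$ with

$$\|d-a\|\le\Lambda(\rho),\qquad\|Wd-Wa\|\le\rho. \tag{2.3}$$

We put $\Lambda(\rho)=\infty$ if no finite number has this property.

**Lemma 2.3.**

(i) *$\Lambda(\rho)<\infty$ for $\rho>0$.*

(ii) *If all $G_u$ are closed, then $\Lambda(0)<\infty$.*

(iii) *If the entries of $W$ are algebraic, then $\Lambda(\rho)=O(\rho^{-\nu})$ for some $\nu$ and all $0<\rho\le1$.*

**Proof.** Fix $u$. After subtracting $\lfloor a\rfloor\in\mathcal M_u$ we may assume $a\in[0,1]^J$, so that $Wa$ ranges over a compact subset of $\overline G_u$. This set is covered by finitely many $\rho$-balls centered in $G_u$, which gives (i). If $G_u$ is closed, the set meets only finitely many cosets of $U_u$, which gives (ii).

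For (iii), choose a basis of $U_u$ among the tight continuous columns. Extend it by $s$ tight integer columns to a basis of the span of all tight columns. If $s=0$, then $G_u$ is closed and the argument for (ii) applies. Otherwise let $\pi$ map a vector to its $s$ coordinates along the added columns. Then $\pi(G_u)=\mathbb Z^s+\Theta\mathbb Z^p$, where the columns of $\Theta$ are the images of the tight integer columns. The entries of $\Theta$ are algebraic. Put $\beta=\pi(Wa)$.

We use the quantitative Kronecker theorem ([4], Chapter V, Theorem XVII). It provides $\gamma_0=\gamma_0(s,p)>0$ such that, for $N>1$, the condition

$$\langle k^T\beta\rangle\le\gamma_0\max\{N\langle\Theta^Tk\rangle,\ \rho\|k\|\}\quad\text{for all }k\in\mathbb Z^s \tag{2.4}$$

implies $\langle\Theta l-\beta\rangle\le\rho$ for some $l\in\mathbb Z^p$ with $\|l\|\le N$.

If $\Theta^Tk$ is integral, then so is $k^T\beta$, because $Wa\in\overline G_u$. If $\|k\|\ge1/(\gamma_0\rho)$, then (2.4) is trivial. For the remaining $k$, Liouville's inequality gives $\langle\Theta^Tk\rangle\ge\gamma_2\|k\|^{-\nu}$, with $\gamma_2,\nu>0$ depending only on $\Theta$. Hence (2.4) holds with $N=O(\rho^{-\nu})$.

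We obtain an integer combination of tight integer columns, with coefficients $O(N)$, whose image under $\pi$ lies within $\rho$ of $\beta$. The tight continuous columns correct its $U_u$-component, again with coefficients $O(N)$. This gives $\|Wd-Wa\|=O(\rho)$, and rescaling $\rho$ completes the proof. □

A family of sets is a *Vapnik-Červonenkis (VČ) class* if, for some $N$, no set of $N$ points has all its subsets cut out by the family. The least such $N$ is the index of the class.

Let $\varphi_x(h)$ be jointly Borel in $(x,h)$ with $|\varphi_x|\le H$. Joint measurability supplies the measurability hypotheses of the next theorem ([7], Section 5.3). Let $\mathcal N(\varepsilon)$ be the supremum, over finitely supported probability measures $Q$, of the number of $L_2(Q)$-balls of radius $\varepsilon\|H\|_{L_2(Q)}$ needed to cover $\{\varphi_x\}$.

**Theorem 2.4.** ([21], Theorems 2.4.3, 2.5.2, 2.6.7 and 2.14.1). *There is a universal constant $K$ with the following properties.*

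(a) *If the epigraphs of the $\varphi_x$ form a VČ class of index $N$, then $\log\mathcal N(\varepsilon)\le KN\log(2/\varepsilon)$ for $0<\varepsilon<1$. If also $\int H\,dP<\infty$, the empirical means of the $\varphi_x$ converge almost surely, uniformly in $x$.*

(b) *If $\mathcal J=\int_0^1\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon<\infty$ and $\int H^2dP<\infty$, then $\{\varphi_x\}$ is a $P$-Donsker class. The expected uniform error of the empirical means is at most $K\mathcal J\|H\|_{L_2(P)}n^{-1/2}$.*

## 3 Uniform convergence on the whole space

We say that *proximity holds with tolerance $\delta$ and radius $\Delta$* if, for every $t$ and every optimal solution $\bar y$ of the linear relaxation, there is $y\in Y$ with

$$Wy=t,\qquad\|y-\bar y\|\le\Delta,\qquad q^Ty\le\Phi(t)+\delta .$$

**Theorem 3.1.** *Under (1.3), the following statements are equivalent:*

(a) *$\Phi$ is lower semicontinuous and has the global Glivenko-Cantelli property;*

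(b) *for every $\delta>0$, proximity holds with tolerance $\delta$ and some finite radius;*

(c) *the spanning condition holds;*

(d) *all group relaxations $\Phi_u$, $u\in D$, are lower semicontinuous.*

*If $\Phi$ is lower semicontinuous and (c) fails, there is a compactly supported $P$ with $\liminf_nR_n>0$ almost surely.*

**Theorem 3.2.** *Under (1.3), the following statements are equivalent:*

(a) *$\Phi$ is lower semicontinuous, the infimum in (1.2) is always attained, and the translates of $\operatorname{epi}\Phi$ form a VČ class;*

(b) *proximity holds with tolerance $0$ and some finite radius;*

(c) *all groups $G_u$, $u\in D$, are closed.*

If some $u$ satisfies $W^Tu<q$, then $\|y\|$ is bounded by a multiple of $q^Ty-u^Tt$ for all feasible $y$. In that case lower semicontinuity and attainment are automatic.

The proofs rest on three statements. The first is a proximity theorem for real matrices.

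**Proposition 3.3.** *Assume the spanning condition. There is a constant $\kappa$ such that, whenever $0\le\rho\le\rho_0$ and $\Lambda(\rho)<\infty$, proximity holds with tolerance $\kappa\rho$ and radius $\kappa\Lambda(\rho)$.*

**Proof.** We begin with finitely many choices. Let $B\subseteq J$ be contained in some set $J_{u'}$, $u'\in D$. Its indicator vector $1_B$ solves the relaxation with right-hand side $W1_B$. By strict complementarity ([19], Section 7.9), that program has a primal optimum $y^*$ and a dual optimum $u=u(B)$ such that the support of $y^*$ is exactly $J_u$. Then $B\subseteq J_u$, and a positive multiple $z=z(B)$ of $y^*-1_B$ satisfies

$$Wz=0,\qquad z_j=0\ \ (j\notin J_u),\qquad z_j\ge1\ \ (j\in J_u\setminus B).$$

By the spanning condition we can also fix $v=v(B)\in V_u$ such that $v+w\in\mathcal K+U_u$ for all $w\in V_u$ with $\|w\|\le1$.

Now let $\bar y$ solve the relaxation for $t$, and let $y\in Y$ satisfy $Wy=t$ and $q^Ty\le\Phi(t)+1$. Write $\Lambda=\Lambda(\rho)$. Let $L>1$ be a constant to be fixed below; the implied constants that follow do not depend on it.

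One of the $|J|+1$ intervals $(\Lambda L^i,\Lambda L^{i+1}]$, $0\le i\le|J|$, contains no coordinate of $\bar y$. Call it $(M,LM]$ and put $B=\{j\mid\bar y_j>LM\}$. By complementary slackness, $u=u(B)$, $z=z(B)$ and $v=v(B)$ are defined. Let $r=r(u)$. Split $y=y'+y''$ and $\bar y=\bar y'+\bar y''$ into the parts supported on $J_u$ and off $J_u$.

We have $\|\bar y''\|\le M$, and Lemma 2.1 gives

$$r^Ty''-r^T\bar y''=q^Ty-q^T\bar y\le\gamma+1 .$$

Hence $\|y''\|=O(M)$, and so $Wy'-W\bar y'=W\bar y''-Wy''=O(M)$. Thus there is $b$, supported on $J_u$, with $\|b\|=O(M)$ and $W(\bar y'+b)=Wy'-\rho v$. This vector belongs to $\overline G_u$.

For $\lambda\ge0$, apply (2.3) to $a=\bar y'+b+\lambda z$. We obtain $d\in\mathcal M_u$ with $\|d-a\|\le\Lambda\le M$ such that $w=Wa-Wd$ has norm at most $\rho$. By (2.2), $w\in V_u$. The choice of $v$ now gives

$$Wy'-Wd=\rho v+w\in\mathcal K+U_u .$$

So this vector equals $We$, where $e$ is supported on $C$, $e_j\ge0$ for $j\notin J_u$, and $\|e\|=O(\rho)$. Put

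$$\tilde y=d+e+y''.$$

Then $W\tilde y=t$, the coordinates of $\tilde y$ in $I$ are integers, and those outside $J_u$ are nonnegative. Moreover,

$$q^T\tilde y-q^Ty=r^Te=O(\rho),\qquad\|\tilde y-\bar y-\lambda z\|\le\kappa_1M,$$

where $\kappa_1$ depends neither on $L$ nor on $\lambda$. Choose $\lambda=\kappa_1M$ and $L=1+\kappa_1(1+\max_B\|z(B)\|)$. For $j\in J_u\setminus B$ we get $\tilde y_j\ge\lambda-\kappa_1M=0$. For $j\in B$ we get $\tilde y_j\ge LM-\kappa_1M(1+\|z\|)\ge0$.

Hence $\tilde y$ is feasible and $\|\tilde y-\bar y\|\le LM\le L^{|J|+1}\Lambda$. The feasible points within this distance of $\bar y$ form a compact set. Letting $q^Ty$ tend to $\Phi(t)$ proves the assertion. □

For a basis $\sigma$ of $W$, let $y^\sigma(t)$ be the corresponding basic solution of $Wy=t$. It is linear in $t$. For $\Delta\ge1$, define $\Phi_\Delta$ by adding to (1.2) the constraint

$$\|y_I-\lfloor y^\sigma_I(t)\rfloor\|\le\Delta+1\quad\text{for some basis }\sigma .$$

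The relaxation always has an optimal basic solution. Therefore proximity with tolerance $\delta$ and radius $\Delta$ implies

$$\Phi\le\Phi_\Delta\le\Phi+\delta. \tag{3.1}$$

**Lemma 3.4.** *The translates of $\operatorname{epi}\Phi_\Delta$ form a VČ class of index $O(\log2\Delta)$.*

**Proof.** Consider the polyhedral cone $\widehat{\mathcal K}=\{(W_Cy_C,\tau)\mid y_C\ge0,\ \tau\ge q_C^Ty_C\}$. A point $s=(t,\tau)$ lies in $\operatorname{epi}\Phi_\Delta$ if and only if, for some basis $\sigma$ and some $d\in\mathbb Z^I$ with $\|d\|\le\Delta+1$, the vector $k=\lfloor y_I^\sigma(t)\rfloor+d$ satisfies

$$k\ge0,\qquad(t-W_Ik,\ \tau-q_I^Tk)\in\widehat{\mathcal K}.$$

Let $\ell_1,\dots,\ell_p$ list the linear forms $s\mapsto y_j^\sigma(t)$, $j\in I$. Each inequality in this description reads $f(s)\ge\alpha$, where

$$f(s)=\ell(s)+\sum_{i=1}^p\beta_i\lfloor\ell_i(s)\rfloor$$

with $\ell$ linear. Only $\alpha$ depends on $d$. The number $p'$ of functions $f$ is thus independent of $\Delta$, and each occurs with at most $(2\Delta+3)^{|I|}$ values of $\alpha$.

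Writing $\operatorname{fr}$ for the fractional part, we have for any translation vector $\xi$

$$f(s-\xi)=f(s)-f(\xi)-\sum_{i=1}^p\beta_i\,\mathbf 1\big[\operatorname{fr}\ell_i(s)<\operatorname{fr}\ell_i(\xi)\big].$$

Fix $N$ points $s$ and let $\xi$ vary. The array of all these indicators takes at most $(N+1)^p$ values. Given the array, the inequalities involving $f$ compare the single number $f(\xi)$ with at most $N(2\Delta+3)^{|I|}$ fixed numbers. Hence the translates cut out at most

$$(N+1)^p\big(N(2\Delta+3)^{|I|}+1\big)^{p'}$$

subsets. This is less than $2^N$ for some $N=O(\log2\Delta)$. □

The third statement turns a non-closed group into independent oscillations of $\Phi$.

**Lemma 3.5.** *Let $\Phi$ be lower semicontinuous, $u\in D$, and $\psi(t)=\Phi(t)-u^Tt$. Suppose that $Z$ is dense in $V_u$ and that $\psi>0$ on $G_u+Z$. Put $\mu=\inf_{G_u+Z}\psi$. Then there are points $t_k\in\mathbb R^m$, positive numbers $\mu_k\ge\mu/5$, and a continuous map $h:\{0,1\}^{\mathbb N}\to V_u$ such that, for all $k$ and $\omega$,*

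$$\psi(t_k+h(\omega))<\mu_k\ \text{ if }\omega_k=0,\qquad\psi(t_k+h(\omega))>4\mu_k\ \text{ if }\omega_k=1. \tag{3.2}$$

**Proof.** We construct a binary tree of nested closed balls in $V_u$, starting from the unit ball. Suppose that the $2^{k-1}$ balls of level $k-1$ are given. In the interior of the $i$-th ball choose $g_i\in G_u$ and $z_i\in Z$.

Let $t=M\sum_{j\in J_u}w_j$ with a large integer $M$. Then $t\in G_u$, and each $t+g_i$ has a feasible solution supported on $J_u$. Thus $\psi(t+g_i)=0$. Put $\mu_k=\frac15\min_i\psi(t+z_i)$.

Fix $v\in\operatorname{int}\mathcal K$ and let $t_k=t+\varepsilon v$ with a small $\varepsilon>0$. By (2.1), $\psi(t_k+\cdot)<\mu_k$ in a neighborhood of each $g_i$. By lower semicontinuity, $\psi(t_k+\cdot)>4\mu_k$ in a neighborhood of each $z_i$. As children $0$ and $1$ of the $i$-th ball, take closed balls of positive radius at most $2^{-k}$ inside it and inside these respective neighborhoods. Finally, let $h(\omega)$ be the common point of the balls along the branch $\omega$. □

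**Proof of Theorem 3.1.** Proposition 3.3 and Lemma 2.3 (i) show that (c) implies (b).

Assume (b) and fix $0<\delta\le1$. If $t_k\to t$, the optimal basic solutions of the relaxations are bounded, and so are nearby $\delta$-optimal solutions of (1.2). Their limit points are feasible for $t$, whence $\Phi(t)\le\liminf_k\Phi(t_k)+\delta$. As $\delta$ is arbitrary, $\Phi$ is lower semicontinuous.

Next take $\Delta$ as in (3.1) and put $g_x^\Delta(h)=\Phi_\Delta(h-x)-\Phi(-x)$. Then $0\le g_x^\Delta-g_x\le\delta$ and $|g_x^\Delta|\le H$. The epigraphs of the $g_x^\Delta$ are translates of $\operatorname{epi}\Phi_\Delta$. Lemma 3.4 and Theorem 2.4 (a) give $\limsup_nR_n\le\delta$ almost surely. This proves (a).

To see that (c) implies (d), note that $\Phi_u$ is again of the form (1.2). For each $j\in J_u$ one adds the column $-w_j$, of the same type as $w_j$ and with cost $-q_j$. The new dual feasible set is $\{u'\in D\mid J_u\subseteq J_{u'}\}$. For these $u'$ the objects $G_{u'}$, $U_{u'}$ and $V_{u'}$ are unchanged, and $\mathcal K$ can only grow. So the new program satisfies (1.3) and (c), and $\Phi_u$ is lower semicontinuous by what we have just proved.

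Now suppose that (c) fails at $u$. The span $V'$ of $(\mathcal K+U_u)\cap V_u$ is a proper subspace of $V_u$ containing $U_u$. Hence $G_u+V'$ is a countable union of cosets of $V'$, and $Z=V_u\setminus(G_u+V')$ is dense in $V_u$. We claim that, for some $\mu>0$,

$$\Phi(t)\ge\Phi_u(t)\ge u^Tt+\mu\qquad\text{for all }t\in G_u+Z. \tag{3.3}$$

Let $y$ be feasible for the group relaxation at such a $t$. Write $y=y'+y''$, where $y'\in\mathcal M_u$ and $y''\ge0$ vanishes on $J_u$. Then $q^Ty-u^Tt=r(u)^Ty''$. For sufficiently small $\mu$, independent of $t$, the inequality $r(u)^Ty''<\mu$ forces $y''_I=0$ and $\|Wy''\|\le\rho_0$. Since $Wy''=t-Wy'\in\overline G_u$, property (2.2) then gives $Wy''\in\mathcal K\cap V_u\subseteq V'$. So $t\in G_u+V'$, a contradiction. This proves (3.3).

On the other hand, $\Phi_u(t)=u^Tt$ on the dense subset $G_u\cap V_u$ of $V_u$. Thus (d) fails.

Suppose in addition that $\Phi$ is lower semicontinuous. By (3.3), Lemma 3.5 applies with $\mu_k\ge\mu/5$. Let $P$ be the law of $h(\omega)$ for a sequence $\omega$ of fair coin tosses. It has compact support. Realize the sample as $h_i=h(\omega^i)$ with independent sequences $\omega^i$.

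For each $n$ there is almost surely an index $k$ with $\omega_k^1=\dots=\omega_k^n=0$. By (3.2), the empirical mean of $\psi(t_k+\cdot)$ is then less than $\mu_k$, whereas its expectation is at least $2\mu_k$. Therefore

$$R_n\ge F(-t_k)-F_n(-t_k)\ge\frac\mu5-\Big|u^T\Big(\frac1n\sum_{i=1}^nh_i-\int h\,P(dh)\Big)\Big|.$$

The last term tends to zero almost surely. So (a) fails, and the final assertion follows as well. □

**Proof of Theorem 3.2.** Under (c) the spanning condition holds and $\Lambda(0)<\infty$. Proposition 3.3 with $\rho=0$ gives (b). Under (b) the infimum is attained, $\Phi$ is lower semicontinuous by Theorem 3.1, and $\Phi=\Phi_\Delta$ for some $\Delta$. Lemma 3.4 then gives (a).

Assume (a), and suppose that $G_u$ is not closed. Then $Z=V_u\setminus G_u$ is dense in $V_u$. By attainment, $\psi(t)=0$ implies $t\in G_u$, so $\psi>0$ on $G_u+Z$. Apply Lemma 3.5. The point $(h(\omega),u^Th(\omega))$ belongs to

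$$\operatorname{epi}\Phi-(t_k,\ u^Tt_k+\mu_k)$$

if and only if $\omega_k=0$. Given $N$, list the subsets of $\{1,\dots,N\}$ as $S_1,\dots,S_{2^N}$. Choose $\omega^1,\dots,\omega^N$ such that, for $k\le2^N$, we have $\omega_k^i=0$ exactly when $i\in S_k$. The translates cut out all subsets of the corresponding $N$ points, which contradicts (a). □

## 4 Rates of convergence

The index in Lemma 3.4 grows only logarithmically with the radius. A polynomial bound on $\Lambda$ therefore suffices for the usual rate.

**Theorem 4.1.** *Assume (1.3). Suppose either that all $G_u$ are closed, or that $W$ has algebraic entries and the spanning condition holds. Then, for every $P$ with finite second moment, $\sqrt n(F_n-F)$ converges weakly in $\ell^\infty(\mathbb R^m)$ to a tight centered Gaussian process, and*

$$\mathbb E R_n\le\frac{\kappa}{\sqrt n}\Big(1+\int\|h\|^2P(dh)\Big)^{1/2},$$

*where $\kappa$ depends only on $W$, $q$ and $I$.*

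*In particular, if $W$ is algebraic and $\Phi$ is lower semicontinuous, then either these conclusions hold, or $\liminf_nR_n>0$ almost surely for some compactly supported $P$.*

**Proof.** Let $0<\varepsilon<1$. By Lemma 2.3 and Proposition 3.3, proximity holds with tolerance $\varepsilon/2$ and a radius $\Delta=O(\varepsilon^{-\nu})$. Since $H\ge1$, a cover of $\{g_x^\Delta\}$ with radius $\frac\varepsilon2\|H\|_{L_2(Q)}$ yields a cover of $\{g_x\}$ with radius $\varepsilon\|H\|_{L_2(Q)}$. By Lemma 3.4 and Theorem 2.4 (a), the class $\{g_x\}$ satisfies

$$\log\mathcal N(\varepsilon)=O\big(\log(2\Delta)\log(4/\varepsilon)\big)=O\big(\log^2(4/\varepsilon)\big).$$

Now apply Theorem 2.4 (b). The last assertion follows from Theorem 3.1. □

The dichotomy does not extend to all real matrices. For $\theta>0$, let $\Phi^\theta(t)$ be the minimum of $y_4+y_5+y_6$ subject to

$$\begin{aligned}y_1+\sqrt2\,y_3+y_5-y_6&=t_1,\\ y_2+\theta y_3-y_4+y_5+y_6&=t_2,\end{aligned}\qquad y_1,\dots,y_4\in\mathbb Z_+,\quad y_5,y_6\ge0 .$$

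Here $\mathcal K=\{t\mid |t_1|\le t_2\}$, and $y_4$ makes the recourse complete. At $u=(-\frac14,-\frac14)$ all reduced costs are at least $\frac14$. Hence (1.3) holds, the minimum exists, and $\Phi^\theta(t)$ is jointly lower semicontinuous in $(\theta,t)$.

Every $u\in D$ is nonpositive, so the only irrational column is tight only at $u=0$. There $G_0=\mathbb Z^2+\mathbb Z(\sqrt2,\theta)$ and $U_0=\{0\}$. By Kronecker's theorem, $V_0=\mathbb R^2$ if $\theta\notin\mathbb Q(\sqrt2)$, and $V_0=\mathbb R(1,\beta)$ if $\theta=\alpha+\beta\sqrt2$ with $\alpha,\beta\in\mathbb Q$. The global Glivenko-Cantelli property therefore fails exactly when

$$\theta=\alpha+\beta\sqrt2,\qquad\alpha,\beta\in\mathbb Q,\quad|\beta|<1 .$$

For instance, it fails for $\theta=1$, while Theorem 4.1 applies for $\theta=\sqrt2$ and $\theta=\sqrt3$. In this family the bad behavior already occurs for a uniform distribution.

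**Proposition 4.2.** *Let $P$ be the uniform distribution on $[0,1]\times\{0\}$.*

(i) *If $\theta=a/b$ with coprime positive integers $a,b$, then $R_n\ge1/b$ almost surely for every $n$.*

(ii) *For every sequence $\delta_n\to0$ there is a residual set of $\theta>0$ for which $\Phi^\theta$ has the global Glivenko-Cantelli property, but $\mathbb ER_n>\delta_n$ for infinitely many $n$.*

**Proof.** (i) Fix $0<\eta<1/(8b)$. For $k\ge1$ put $\varepsilon_k=\eta/(k+1)$ and $x_k=-(2bk,\ ak+\varepsilon_k)$. Consider the right-hand side $(\xi,0)-x_k$ with $\xi\in[0,1]$.

By the second equation, every feasible cost lies in $\varepsilon_k+\frac1b\mathbb Z_+$. The cost equals $\varepsilon_k$ exactly when $y_4=0$ and $y_5+y_6=\varepsilon_k$. In that case $y_3=bj$ with $0\le j\le k$. The first equation can then be solved if and only if $\langle\xi-jb\sqrt2\rangle\le\varepsilon_k$, the sign constraint on $y_1$ being automatic. Thus the optimal value is $\varepsilon_k$ on

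$$E_k=\{\xi\in[0,1]\mid\langle\xi-jb\sqrt2\rangle<\varepsilon_k\text{ for some }0\le j\le k\},$$

and at least $\varepsilon_k+1/b$ almost everywhere else.

Since $\langle l\sqrt2\rangle>1/(4l)$ for all integers $l\ge1$, the $k+1$ arcs forming $E_k$ are disjoint. So $E_k$ has measure $2\eta$, and

$$F(x_k)\ge\varepsilon_k+(1-2\eta)/b. \tag{4.1}$$

The multiples of $b\sqrt2$ are equidistributed modulo one. Hence the indicator of $E_k$ converges weakly in $L_2[0,1]$ to the constant $2\eta$, and the indicator of $E_k^n$ converges weakly in $L_2([0,1]^n)$ to $(2\eta)^n$. The set $A$ of samples lying in no $E_k^n$ therefore has Lebesgue measure zero, because

$$0=|A\cap E_k^n|\to(2\eta)^n|A|.$$

So almost surely all $n$ sample points lie in one set $E_k$, and then $F_n(x_k)=\varepsilon_k$. By (4.1), $R_n\ge(1-2\eta)/b$. Letting $\eta\to0$ along a sequence proves (i).

(ii) Fix $\theta^*=a/b$, $\eta$ and $n$ as above, and take a sample in some $E_k^n$. The optimal solutions just found have $y_5,y_6>0$, so these two variables can absorb a small change of $\theta$. Hence $\limsup_{\theta\to\theta^*}F_n(x_k)\le\varepsilon_k$. By joint lower semicontinuity and Fatou's lemma, the bound (4.1) remains true for $\liminf_{\theta\to\theta^*}F(x_k)$. A second application of Fatou's lemma gives

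$$\liminf_{\theta\to\theta^*}\mathbb ER_n\ge\frac{1-2\eta}{b}>\frac1{2b}.$$

Thus, whenever $\delta_n<1/(2b)$, we have $\mathbb ER_n>\delta_n$ in a neighborhood of $\theta^*$. For each $N$, the set of $\theta$ with $\mathbb ER_n>\delta_n$ for some $n\ge N$ therefore contains an open set that includes all positive rationals. Intersect these sets over $N$ and remove the countable set $\mathbb Q(\sqrt2)$. □

## 5 Concluding remarks

Rationality of the recourse matrix is more than a convenience once the first-stage set is unbounded. Distant decisions reveal the group relaxations, and a defect of lower semicontinuity in any of them destroys uniform convergence for some distribution, even if $\Phi$ itself is lower semicontinuous. When all groups are closed, Theorem 3.2 also shows that the sets $\{h\mid\Phi(h-x)\le\tau\}$ form a VČ class. The distribution functions of the recourse costs are then estimated at rate $n^{-1/2}$, uniformly in $x$ and $\tau$, with no moment assumption.

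Two restrictions should be kept in mind. First, the technology matrix is deterministic. With a random one, the sampling error can grow linearly in $x$ even for continuous recourse, so $R_n$ may be infinite. Second, we have not determined which value functions that fail to be lower semicontinuous have the global Glivenko-Cantelli property.
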